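\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Was}{\mathsf W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}

\title{Sharp Stability of Multi-Domain Nonlinear ICA\\ via Reconstruction and Wasserstein Alignment Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the stability of nonlinear Independent Component Analysis (ICA) with several domains. We consider $n$ bounded sources that are independent within each domain and are observed through a common unknown mixing. The standard identifiability theorems concern smooth, invertible encoders with exactly independent outputs, and trained networks generally have none of these properties. We prove an upper bound on the disentanglement error that holds for every encoder, including discontinuous and randomized ones. The bound has three terms: (i) the square root of a Wasserstein-2 distance between the codes and factorized priors, (ii) the reconstruction error, and (iii) a term for noise and misspecification that does not involve the learned functions. The exponents in (i) and (ii) are optimal. The bound follows from a Lipschitz stability theorem in Hellinger distance, whose range of validity we determine. A generic model is stable if and only if there are at least $n+2$ domains and its log-likelihood ratios form a bi-Lipschitz map of the sources. No model with $n+1$ or fewer domains is stable.
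\end{abstract}

\section{INTRODUCTION}

Data collected in different hospitals, sessions or time segments are often modeled as a fixed nonlinear mixture of latent sources whose distributions change from one domain to the next. Nonlinear ICA seeks to recover these sources. With one domain this is impossible \cite{HP}, but with several domains it becomes possible \cite{HM,HST,iVAE}. Suppose that $n$ sources are independent within each of $2n+1$ sufficiently different domains. Then a smooth invertible encoder whose outputs are exactly independent in every domain recovers them, up to a permutation and coordinatewise maps.

A trained network is usually neither smooth nor invertible, and its outputs are only approximately independent. Hyv\"arinen, Sasaki and Turner conjectured that the invertibility constraint is not needed \cite[after Theorem 2]{HST}. Buchholz and Sch\"olkopf \cite{BS} raised the wider question of whether identifiability survives when its hypotheses hold only approximately, and pointed out that some known theorems do not. For the multi-domain model the question is the following. \emph{If a code nearly reconstructs the data and is nearly factorized in each domain, must it be nearly disentangled, and at what rate?} The difficulty is that the standard proof differentiates an identity twice, while a small loss gives no control of derivatives.

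We answer the question using an idea that Lyu, Nguyen, Ishwar, Scheutz and Aeron \cite{WBAE} introduced for domain generalization. Their risk bound rests on two steps. First, an unknown Lipschitz function of the data is composed with the decoder. It then becomes a function of the code, at the price of a reconstruction loss and with no need for invertibility. Second, Gaussian noise in the representation space and a transport inequality turn Wasserstein alignment into closeness of densities. We apply these steps to the likelihood ratios between domains, in place of the labeling function. They reduce our question to one about approximate sums of independent random vectors, which we solve without differentiating any learned function.

Our contributions are the following.
\begin{enumerate}
\item \textit{Characterization of stability}: We find exactly which generic models are Lipschitz stable against arbitrary encoders. The least possible number of domains is $n+2$ (Theorem~\ref{thm:char}).
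\item \textit{An optimizable bound}: For stable models we bound the disentanglement error by the two losses of a Wasserstein auto-encoder, with optimal exponents. Noisy mixing and approximately independent sources are allowed (Theorem~\ref{thm:wass} and Proposition~\ref{prop:sharp}).
\item \textit{Removal of invertibility}: We give a similar bound for domain classification with an independence penalty (Corollary~\ref{cor}). A separate elementary argument confirms the conjecture of \cite{HST} for continuous features in its original, exact setting (Proposition~\ref{prop:hst}).
\end{enumerate}

\section{Related Work}

The closest work is that of Q.~Lyu and Fu \cite{LF}, who analyze the estimator of \cite{HST} with finitely many samples. They use $2n+1$ values of the domain variable. They assume that the learned encoder is invertible and that the regression error has bounded fourth derivatives, and they bound mixed second derivatives of the map from codes to sources. Jiang \cite{Jiang} reports faster rates for empirical risk minimizers, with twice differentiable bi-Lipschitz mixing and encoder classes of bounded Rademacher complexity. Our bounds control the error in the sources with a constant that is uniform over all encoders.

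Other robustness results restrict the class of maps. Buchholz and Sch\"olkopf \cite{BS} treat nearly isometric mixing and leave approximate independence aside. Nelson et al.\ \cite{Nelson} prove near-identifiability under conditions on the decoder. Wu \cite{Wu} obtains a modulus of continuity, without a rate, on classes of bounded complexity. Nielsen et al.\ \cite{Nielsen} show, for a different identifiable model, that close distributions can come from dissimilar representations. Exact identifiability among smooth invertible maps asks for less than stability does, and it can hold with fewer domains under sparsity or interventions \cite{Li,CauCA}.

Apart from \cite{WBAE}, whose transport inequality comes from \cite{PW}, we use several known ideas. The additivity of log-likelihood ratios is the starting point of \cite{HM,HST}. Our notion of genericity and the dimension count behind it follow \cite{SYC}. Lemma~\ref{lem:exact} is a measurable relative of the classical uniqueness question for translation manifolds \cite{Little}. The proof of Theorem~\ref{thm:char}(c) is in the spirit of \cite{FKN}. Our counterexamples use the guided Metropolis step of \cite{Gus} and the measure-preserving rotations of \cite{HP}.

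\section{THEORETICAL ANALYSIS AND PROPOSED METHOD}

Let $n\ge2$ and $T=[0,1]^n$. A \textit{model} with $m+1$ domains is a family of probability densities
\[
p^{(u)}(s)=\prod_{i=1}^n p_i^{(u)}(s_i),\qquad u=0,\dots,m,
\]
whose factors are positive and smooth on $[0,1]$. For $I\subseteq[n]$, we write $J=[n]\setminus I$ and $T_I=[0,1]^I$, and we define
\[
a_i(t)=\Big(\log\frac{p_i^{(u)}(t)}{p_i^{(0)}(t)}\Big)_{u=1}^m,\qquad
A_I(s_I)=\sum_{i\in I}a_i(s_i),\qquad A=A_{[n]}=(A^1,\dots,A^m).
\]

In domain $u$ the source vector $S$ has density $p^{(u)}$. A \textit{code} is a random vector $Z\in\R^D$, for any $D$, obtained from $S$ by a Markov kernel that does not depend on the domain. This kernel is the mixing followed by the encoder. The law of $Z$ in domain $u$ is $P^{(u)}$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Expectations involving $S$ are taken in domain $0$. Since $A$ is bounded, another domain would change only the constants. The letters $C,c$ denote positive constants that depend only on the model. The \textit{disentanglement error} measures how well each source is predicted by a single coordinate of the code:
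\[
\Err(Z)^2=\sum_{i=1}^n\min_{j\le D}\E\Var(S_i\mid Z_j).
\]
The Hellinger distance is given by $\Hel(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\Was_p$ is the Wasserstein-$p$ distance.

\begin{definition}\label{def:stable}
A model is \emph{stable} if there is $C$ such that $\Err(Z)\le C\delta$, where
\begin{equation}\label{eq:delta}
\delta=\|\tau(Z)-S\|+\sum_{u=0}^m\Hel(P^{(u)},Q^{(u)}),
\end{equation}
for every $D$, every code $Z\in\R^D$, every Borel map $\tau:\R^D\to T$, and all product probability measures $Q^{(0)},\dots,Q^{(m)}$ on $\R^D$.
\end{definition}

We use two assumptions.
\begin{itemize}
\item[\textbf{A1:}] $m\ge n+1$, and there is $\kappa>0$ with $|A(s)-A(s')|\ge\kappa|s-s'|$ on $T$.
\item[\textbf{A2:}] The following three conditions hold.
\begin{itemize}
\item[(i)] Let $k=2m+1$. If points $s^{\alpha\beta}\in T$ and vectors $b_\alpha,c_\beta$ satisfy $A(s^{\alpha\beta})=b_\alpha+c_\beta$ for all $\alpha,\beta\in[k]$, then for each $i$ the $k^2$ numbers $s_i^{\alpha\beta}$ are not all distinct.
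\item[(ii)] For every $I\subseteq[n]$ and $v\in\R^m$, and almost every $x\in T_I$, each solution $s\in T$ of $A(s)=A_I(x)+v$ has $s_I=x$.
\item[(iii)] For each $i$, no nonzero quadratic form on $\R^m$ vanishes at all the vectors $a_i'(t)$.
\end{itemize}
\end{itemize}

Assumption A1 says that the posterior probabilities of the domains determine the sources in a Lipschitz way. For every $m\ge n+1$ it defines a $C^1$-open set of models, which contains the model with $a_i(t)=te_i+\text{const}$. We will see that A1 is necessary for stability.

Assumption A2 excludes only exceptional models. To make this precise, start from any model and any $\varepsilon>0$. Add $\sum_{l\ge0}\theta_{i,l}t^l$ to $a_i(t)$, where the $\theta_{i,l}$ are independent and uniform on $[-\varepsilon/l!,\varepsilon/l!]^m$. Keep $p^{(0)}$ and renormalize the other densities. A property is \textit{generic} if it holds almost surely, whatever the starting model and $\varepsilon$.

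\begin{lemma}\label{lem:generic}
A2 is generic when $m\ge n+1$, and A1 is generic when $m\ge2n+1$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:generic}. \end{proof}

\subsection{Bound for the Disentanglement Error}

We first split the code into two blocks. For independent random vectors $Y,W$ and a function $F$ of $(Y,W)$, let
\[
\Pi F=F-\E[F\mid Y]-\E[F\mid W]+\E F .
\]
Thus $\|\Pi F\|$ is the distance from $F$ to the functions of the form $b(Y)+c(W)$. The next lemma is the decoder step of \cite{WBAE}, applied to $A$.

\begin{lemma}\label{lem:transfer}
Take any model, and let $Z,\tau,Q^{(u)},\delta$ be as in Definition~\ref{def:stable}. Split the coordinates of $\R^D$ into any two blocks $(Y,W)$, and give them the law $Q^{(0)}$. Then
\[
\|\Pi A(\tau)\|+\Was_1(\tau_\#Q^{(0)},p^{(0)})\le C\delta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:transfer}. \end{proof}

The encoder has now disappeared from the problem. It remains to show that $A(\tau)$ can be additive in $Y$ and $W$ only if each source is assigned to one block. We treat the exact case first and then the approximate one.

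\begin{lemma}\label{lem:exact}
Assume A2. Let $Y,W$ be independent, and let $\tau=\tau(Y,W)$ have law $p^{(0)}$. If $\Pi A(\tau)=0$, then for some $I\subseteq[n]$, almost surely $\tau_I$ is a function of $Y$ and $\tau_J$ is a function of $W$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

\begin{lemma}\label{lem:rigid}
Assume A1 and A2. For all independent $Y,W$ and every $T$-valued $\tau=\tau(Y,W)$, there is $I\subseteq[n]$ such that
\[
\big\|\tau-\big(\E[\tau_I\mid Y],\E[\tau_J\mid W]\big)\big\|\le C\big(\|\Pi A(\tau)\|+\Was_1(\operatorname{law}\tau,p^{(0)})\big).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:rigid}. \end{proof}

Applying Lemmas~\ref{lem:transfer} and \ref{lem:rigid} to all splits gives part (a) of our first main result.

\begin{theorem}\label{thm:char}
\begin{enumerate}
\item[(a)] Every model satisfying A1 and A2 is stable.
\item[(b)] Every stable model satisfies A1.
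\item[(c)] A model is also stable if every $s_i$ and every $s_i^2$ is an affine function of $A(s)$.
\end{enumerate}
In particular, a generic model is stable if and only if it satisfies A1. Stable models exist with $n+2$ domains and not with fewer, and stability is generic with $2n+2$ or more domains.
\end{theorem}
\begin{proof} See Appendix~\ref{app:char}. \end{proof}

Part (c) covers a standard non-generic example: truncated Gaussian sources whose natural parameters, collected over $2n+1$ domains, are affinely independent in $\R^{2n}$.

The quantity \eqref{eq:delta} is not yet a training loss. Its first term involves the hidden sources, and its second is hard to estimate. We now replace both terms by observable ones, using the transport step of \cite{WBAE}.

We also allow misspecification. Let the true source laws $\tilde p^{(u)}$ be arbitrary probability measures on $T$, and put $\eta=\sum_u\Hel(\tilde p^{(u)},p^{(u)})$. The data $X\in\R^d$ are obtained from $S$ by a domain-independent kernel and have law $\mu^{(u)}$ in domain $u$. Fix any $\Lambda$-Lipschitz map $g:\R^d\to T$, which the learner need not know, and put $\sigma=\|g(X)-S\|$. For a noiseless mixing with a Lipschitz inverse we can take $\sigma=0$.

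Given an encoder $f$ with output $Z\in\R^D$, a decoder $\psi:\R^D\to\R^d$, and product priors $\nu^{(u)}$ on $\R^D$, define the alignment and reconstruction losses
\[
\mathsf L_a=\sum_{u=0}^m\Was_2^2(f_\#\mu^{(u)},\nu^{(u)}),\qquad \mathsf L_r=\E|\psi(Z)-X|^2 .
\]

\begin{theorem}\label{thm:wass}
Let the model $(p^{(u)})$ be stable and let $\Lambda,K>0$. For every measurable, possibly randomized encoder $f$, every $K$-Lipschitz decoder $\psi$, and all product priors, there are indices $j(i)$ and $\Lambda K$-Lipschitz functions $\varphi_i:\R\to[0,1]$ such that
\begin{equation}\label{eq:main}
\Big(\sum_{i=1}^n\|S_i-\varphi_i(Z_{j(i)})\|^2\Big)^{1/2}
\le C\Big[(\Lambda K\sqrt D)^{1/2}\,\mathsf L_a^{1/4}+\Lambda\,\mathsf L_r^{1/2}+(\sigma+\eta)\Big].
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:wass}. \end{proof}

The bound differs from that of \cite{LF} in three ways.
\begin{itemize}
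\item Firstly, it assumes nothing about the encoder, and the code dimension need not equal the number of sources.
\item Secondly, it controls the error in the sources themselves, and it applies with as few as $n+2$ domains.
\item Finally, its first two terms involve only observed data and learned functions. The last term is unaffected by training.
\end{itemize}

Two consequences follow. The first shows that different sources use different coordinates. The second replaces the decoder by a classifier of domains.

\begin{corollary}\label{cor}
Let the model be stable.
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:wass}, suppose that $\Var Z_j\le R^2$ for all $j$ and that the right side of \eqref{eq:main} is at most $c/(1+\Lambda KR)$. Then the indices $j(i)$ are distinct.
\item[(b)] Draw the domain uniformly and $S$ from the model, and let $\pi(s)$ be the posterior law of the domain given $S=s$. For every code $Z$ and every classifier $q(Z)$, with excess cross-entropy $\mathcal E=\E\,\mathrm{KL}(\pi(S)\,\|\,q(Z))$ under this mixture,
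\[
\Err(Z)^2\le C\Big(\mathcal E+\sum_u\mathrm{KL}\big(P^{(u)}\,\big\|\,\textstyle\bigotimes_jP_j^{(u)}\big)\Big),
\]
where the $P_j^{(u)}$ are the marginals of $P^{(u)}$.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

\subsection{Proposed Method}

Theorem~\ref{thm:wass} suggests minimizing $\mathsf L_r+\alpha\mathsf L_a$, with a weight $\alpha>0$, over encoders, $K$-Lipschitz decoders and product priors. This is a Wasserstein auto-encoder \cite{WAE} with one factorized prior for each domain. The bound holds at every value of the parameters, so it does not require training to reach a global minimum.

The losses can be replaced by their empirical versions $\hat{\mathsf L}_a,\hat{\mathsf L}_r$. Let $w_u$ be the $\Was_2$ distance between $\mu^{(u)}$ and its empirical measure. By the triangle inequality,
\[
\mathsf L_a^{1/2}\le\hat{\mathsf L}_a^{1/2}+L\Big(\sum_uw_u^2\Big)^{1/2},\qquad
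\mathsf L_r^{1/2}\le\hat{\mathsf L}_r^{1/2}+(1+KL)w_0 .
\]
These inequalities hold simultaneously for all $L$-Lipschitz encoders, $K$-Lipschitz decoders and priors. Hence \eqref{eq:main} also applies to networks trained on the same samples.

\section{SHARPNESS AND THE EXACT CONTRASTIVE CASE}

The fourth root in \eqref{eq:main} also appears in the risk bound of \cite{WBAE}. In our problem it cannot be improved, even for smooth invertible encoders.

\begin{proposition}\label{prop:sharp}
Take any model, with $X=S$, $D=n$ and $\sigma=\eta=0$. For all large $N$ there are encoders, $C$-Lipschitz decoders and product priors with $\Err(Z)\ge c/N$ of each of the following kinds:
\begin{enumerate}
\item[(a)] $\mathsf L_r=0$, $\mathsf L_a^{1/4}\le C/N$, and the encoder is a $C$-Lipschitz diffeomorphism of $T$;
\item[(b)] $\mathsf L_a=0$ and $\mathsf L_r^{1/2}\le C/N$.
\end{enumerate}
\end{proposition}
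\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

We finally return to the setting of \cite[Theorem 1]{HST}, which has no independence penalty. There the sources range over $\R^n$, the data are $x=F(s)$ for a diffeomorphism $F$ of $\R^n$, and $\log p(s\mid u)=\sum_iq_i(s_i,u)$ with $q_i$ of class $C^2$ in $s_i$. The \textit{Assumption of Variability} requires that for each $s$ there be $u_0,\dots,u_{2n}$ with the following property. If $a_i=(q_i(\cdot,u_l)-q_i(\cdot,u_0))_{l=1}^{2n}$, then the $2n$ vectors $a_i'(s_i),a_i''(s_i)$ are linearly independent. In \cite{HST} the features are constrained to form a diffeomorphism. Continuity turns out to be enough.

\begin{proposition}\label{prop:hst}
Under the Assumption of Variability, let $h:\R^n\to\R^n$ be continuous. Suppose that $h$ attains the optimum of the contrastive problem, in the sense that for some functions $\chi_j$,
\[
\sum_{j=1}^n\chi_j(h_j(x),u)=\log p(x\mid u)-\log p(x)\qquad\text{for all }x,u.
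\]
Then, after a permutation of the features, each $h_i(F(s))$ is a strictly monotone function of $s_i$ alone.
\end{proposition}
\begin{proof} See Appendix~\ref{app:hst}. \end{proof}

\section{CONCLUSION AND FUTURE WORK}

In multi-domain nonlinear ICA, a reconstruction loss can take the place of invertibility, and a Wasserstein alignment loss can take the place of exact independence. We proved a bound with optimal exponents in both losses, characterized the generic models that are stable, and showed that the least number of domains for stability is $n+2$.

The results have limits. The constant in Theorem~\ref{thm:char}(a) comes from a compactness argument, so we do not know how it grows with $n$. The stability theorems concern bounded sources with positive densities. We do not claim optimal sample complexity, and we report no experiments. Explicit constants, unbounded sources and causally dependent sources are left for future work.

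\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Adding constants to the $a_i$ affects neither assumption, so we ignore the renormalization. Extend the $a_i$ smoothly to $\R$. Condition on all coefficients above a large degree, and let $\theta$ be the vector of the remaining ones, which has a density. If the degree is large enough in terms of $m$, interpolation lets us prescribe the values of $a_i$, or of $a_i'$, at the finitely many distinct points used below.

We use the following count. Let $\Phi(\theta,\omega)\in\R^{N'}$ be smooth, with $\omega\in\R^N$ and $N<N'$. The zeros of $\Phi$ at which $\partial_\theta\Phi$ is onto form a manifold of dimension less than $\dim\theta$, so their projection to the $\theta$-space is null. Thus almost surely there is no such zero.

\textit{Condition (i).} The system $A(s^{\alpha\beta})=b_\alpha+c_\beta$ has $mk^2$ equations and $nk^2+2km<mk^2$ unknowns. If the $s_i^{\alpha\beta}$ are distinct for some $i$, varying $a_i$ shows that $\partial_\theta\Phi$ is onto.

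\textit{Condition (ii).} Fix $i\in I$ and let $r=m+1$. Call a tuple $(x^1,\dots,x^r)\in T_I^r$ \emph{bad} if the $x_i^l$ are distinct and there are $v\in\R^m$ and $s^1,\dots,s^r\in T$ with
\[
A(s^l)=A_I(x^l)+v,\qquad s_i^l\notin\{x_i^1,\dots,x_i^r\}\qquad(l\le r).
\]
For a fixed tuple there are $rm$ equations and $rn+m<rm$ unknowns. Varying $a_i$ at the points $x_i^l$, while fixing it at the points $s_i^l$, shows that $\partial_\theta\Phi$ is onto. By Fubini's theorem, almost surely the bad tuples form a null set.

Suppose that (ii) fails for $I$ and some $v$. Then, for some $i\in I$ and $\epsilon>0$, the compact set
\[
\{(x,s):A(s)=A_I(x)+v,\ |s_i-x_i|\ge\epsilon\}
\]
projects onto a set $E\subseteq T_I$ of positive measure. Choose a Borel section $x\mapsto s(x)$ over $E$. For $l\ne l'$, the condition $x_i^{l'}=s_i(x^l)$ defines a null set of tuples. Hence almost every tuple in $E^r$ is bad, a contradiction.

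\textit{Condition (iii).} Fix $m(m+1)/2$ distinct points $t_l$, and form the square matrix of quadratic monomials in the vectors $a_i'(t_l)$. These vectors can be prescribed freely, so the determinant is a nonzero polynomial in $\theta$.

\textit{Assumption A1.} If $m>2n$, the count excludes $A(s)=A(s')$ with $s\ne s'$. It also excludes $\sum_ih_ia_i'(s_i)=0$ with $h\ne0$. An injective immersion of the compact convex set $T$ is bi-Lipschitz. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Fix $u\ge1$ and let $B=\max_T|A^u|$. The kernel does not depend on the domain, so
\[
\ell(z):=\frac{dP^{(u)}}{dP^{(0)}}(z)=\E[e^{A^u(S)}\mid Z=z].
\]
Put $r=e^{A^u\circ\tau}$. Since $e^{A^u}$ is Lipschitz, Jensen's inequality gives $\|\ell-r\|_{L^2(P^{(0)})}\le C\|\tau(Z)-S\|$. Both functions lie in $[e^{-B},e^B]$. Therefore
\begin{align*}
\Big(\int\big(\sqrt{dQ^{(u)}}-\sqrt r\sqrt{dQ^{(0)}}\big)^2\Big)^{1/2}
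&\le\Hel(Q^{(u)},P^{(u)})+\|\sqrt\ell-\sqrt r\|_{L^2(P^{(0)})}\\
&\quad+e^{B/2}\Hel(P^{(0)},Q^{(0)})\le C\delta .
\end{align*}
The measures $Q^{(u)}$ and $Q^{(0)}$ are products. So the absolutely continuous part of $Q^{(u)}$ with respect to $Q^{(0)}$ has a density $\beta(y)^2\gamma(w)^2$, with $\beta,\gamma\ge0$. It follows that $e=|\beta\gamma-\sqrt r|$ satisfies $\|e\|_{L^2(Q^{(0)})}\le C\delta$.

Let $(Y',W')$ be an independent copy of $(Y,W)$, and put
\[
\square F=F(Y,W)-F(Y,W')-F(Y',W)+F(Y',W').
\]
Then $\|\square F\|=2\|\Pi F\|$. Let $e_*$ be the largest value of $e$ at these four points. If $e_*\le e^{-B/2}/2$, then $|\log(\beta\gamma)-\log\sqrt r|\le2e^{B/2}e_*$ at all four points, and $\square\log(\beta\gamma)=0$. Otherwise $|\square\log\sqrt r|\le2B\le4Be^{B/2}e_*$. In both cases $|\square A^u(\tau)|\le Ce_*$. Each of the four points has law $Q^{(0)}$, so $\|\Pi A^u(\tau)\|\le C\delta$.

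Finally, total variation is at most $\Hel$, and $T$ has diameter $\sqrt n$. Hence
\[
\Was_1(\tau_\#Q^{(0)},p^{(0)})\le\sqrt n\,\Hel(Q^{(0)},P^{(0)})+\|\tau(Z)-S\|\le C\delta .\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

Write $A(\tau)=b(Y)+c(W)$.

\textit{Step 1: each source is a conditional atom.} Fix $i$. Call $(y,w)$ \emph{free} if $\tau_i(y,w)$ is an atom neither of the law of $\tau_i(y,W)$ nor of the law of $\tau_i(Y,w)$. Suppose that $(Y,W)$ is free with probability $\vartheta>0$. Take independent copies $Y_1,\dots,Y_k$ and $W_1,\dots,W_k$. By two applications of Jensen's inequality, all $k^2$ pairs $(Y_\alpha,W_\beta)$ are free with probability at least $\vartheta^{k^2}$.

On this event the numbers $\tau_i(Y_\alpha,W_\beta)$ are almost surely distinct. For two pairs in the same row or column, this follows from freeness. For any other two pairs, the values are independent and have no atoms. This contradicts A2(i), so $\vartheta=0$.

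\textit{Step 2: countably many pieces.} By the Lusin--Novikov theorem, the atoms of the law of $\tau_i(y,W)$ can be enumerated by Borel functions of $y$, and likewise for $w$. Hence, up to a null set, the $(y,w)$-space is a countable disjoint union of pieces of the following kind. On each piece, for some $I$, we have $\tau_I=\alpha(y)$ and $\tau_J=\beta(w)$ with Borel maps $\alpha,\beta$. On such a piece,
\[
b(Y)-A_I(\alpha(Y))=A_J(\beta(W))-c(W).
\]
Up to a null event, two independent random vectors can coincide only at their atoms. After splitting each piece into countably many, we therefore have, on each piece and for a constant $v$,
\begin{equation}\label{eq:piece}
b(Y)=A_I(\tau_I)+v,\qquad c(W)=A_J(\tau_J)-v .
\end{equation}

\textit{Step 3: the pieces agree.} Let $W'$ be an independent copy of $W$. Fix two pieces, with labels $(I,v)$ and $(I',v')$. Consider the event that $(Y,W)$ lies in the first and $(Y,W')$ in the second. Put $x=\tau_I(Y,W)$, and let $s\in T$ be $\tau_{I'}(Y,W')$ completed by zeros. By \eqref{eq:piece}, $A(s)-A_I(x)$ equals a fixed vector on this event. Since $x$ has a density, A2(ii) gives $s_I=x$ almost surely on the event. The coordinates of $x$ are almost surely nonzero, so $I\subseteq I'$. By symmetry $I=I'$, and then $\tau_I(Y,W)=\tau_I(Y,W')$.

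Thus the label $I$ of the piece containing $(Y,W)$, together with $\tau_I$, is almost surely a function of $Y$. In the same way $J$ and $\tau_J$ are functions of $W$. By independence, $I$ is almost surely constant. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

By A1, the matrix $A'(s)$ with columns $a_i'(s_i)$ is injective. Its pseudoinverse $A'(s)^+$ is continuous on $T$. We first solve the linearized problem.

\begin{lemma}\label{lem:linear}
Assume A1 and A2(iii), and fix $I\subseteq[n]$.
\begin{enumerate}
\item[(a)] If $x\in T_I$ and $\xi\in\operatorname{ran}A'(x,y)$ for almost every $y\in T_J$, then $\xi\in\operatorname{ran}A_I'(x)$.
\item[(b)] Let $(x,\xi)$ and $(y,\zeta)$ be independent random pairs, where $x$ and $y$ have positive densities on $T_I$ and $T_J$. Suppose that $\xi+\zeta\in\operatorname{ran}A'(x,y)$ almost surely. Then there is a constant $v$ such that $\xi-v\in\operatorname{ran}A_I'(x)$ and $\zeta+v\in\operatorname{ran}A_J'(y)$ almost surely.
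\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=|I|$, $U(x)=\bigwedge_{i\in I}a_i'(x_i)$ and $V(y)=\bigwedge_{j\in J}a_j'(y_j)$. Applying A2(iii) to squares of linear forms shows that each curve $a_j'$ spans $\R^m$. By multilinearity and continuity, the $V(y)$ span $\bigwedge^{n-r}\R^m$ as $y$ ranges over any dense set. Since $n+1\le m$, an element of $\bigwedge^{r+1}\R^m$ is determined by its products with $\bigwedge^{n-r}\R^m$. In (a) we have $\xi\wedge U(x)\wedge V(y)=0$ for almost all $y$. Thus $\xi\wedge U(x)=0$, which proves (a).

For (b), Fubini's theorem provides finitely many values $(y^l,\zeta^l)$ such that the $V(y^l)$ form a basis and, almost surely,
\[
\xi\wedge U(x)\wedge V(y^l)=-\zeta^l\wedge U(x)\wedge V(y^l)\quad\text{for all }l .
\]
Hence $\xi\wedge U(x)=\Xi(U(x))$ almost surely, for a fixed linear map $\Xi:\bigwedge^r\R^m\to\bigwedge^{r+1}\R^m$. We claim that $\Xi(U)=v\wedge U$ for some $v$. This is clear if $r=0$.

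If $r\ge1$, the expression $w_1\wedge\Xi(w_1\wedge\dots\wedge w_r)$ vanishes when $(w_1,\dots,w_r)=(a_i'(x_i))_{i\in I}$, for every $x$ by continuity. It is quadratic in $w_1$ and linear in the other vectors. Applying A2(iii) to one variable at a time shows that it vanishes identically.

For each $r$-subset $M$ of $[m]$, with basis element $e_M$, it follows that $\Xi(e_M)=v_M\wedge e_M$ for some vector $v_M$. Its coordinates $v_M^l$ with $l\notin M$ are uniquely determined. Now polarize the identity in $w_1$. For $|L|=r-1$ and distinct $j,k\notin L$, this gives
\[
(v_{L\cup\{j\}}-v_{L\cup\{k\}})\wedge e_j\wedge e_k\wedge e_L=0 .
\]
So $v_M^l$ is unchanged when one element of $M$ is exchanged for another index different from $l$. Any two $r$-subsets avoiding $l$ are connected by such exchanges. Thus $v_M^l=v^l$ does not depend on $M$, which proves the claim.

We now have $(\xi-v)\wedge U(x)=0$, and so $\zeta+v\in\operatorname{ran}A'(x,y)$ almost surely. Part (a), with the blocks exchanged, completes the proof.
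\end{proof}

Suppose that Lemma~\ref{lem:rigid} is false. Then there are $\tau_k=\tau_k(Y_k,W_k)$ for which the left side exceeds $k\delta_k$ for every $I$, where
\[
\delta_k=\|\Pi A(\tau_k)\|+\Was_1(\operatorname{law}\tau_k,p^{(0)}).
\]
The left side is bounded, so $\delta_k\to0$. We pass to subsequences freely.

\textit{Step 1: choice of $I$.} Write $A(\tau_k)=b_k(Y_k)+c_k(W_k)+\rho_k$, with $\rho_k=\Pi A(\tau_k)$ and $b_k,c_k$ uniformly bounded. Let $(b_k,c_k)\to(b,c)$ in law. Then $b$ and $c$ are independent, and $\tau=A^{-1}(b+c)$ has law $p^{(0)}$. Lemma~\ref{lem:exact} gives $I$ such that $\tau_I$ is a function of $b$ and $\tau_J$ is a function of $c$. By independence, $b-A_I(\tau_I)=A_J(\tau_J)-c$ is a constant $v_0$.

The distances from $b_k-v_0$ to $A_I(T_I)$ and from $c_k+v_0$ to $A_J(T_J)$ therefore tend to zero in $L^2$. Choose nearest points $A_I(\tilde x_k(Y_k))$ and $A_J(\tilde y_k(W_k))$ measurably. By A1, $\|\tau_k-(\tilde x_k,\tilde y_k)\|\to0$. Put
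\[
x_k=\E[\tau_{k,I}\mid Y_k],\quad y_k=\E[\tau_{k,J}\mid W_k],\quad h_k=\tau_k-(x_k,y_k),\quad e_k=\|h_k\|>0 .
\]
Conditional expectations are the best predictors, so $e_k\to0$. Also $\delta_k=o(e_k)$, and the law of $(x_k,y_k)$ tends to $p^{(0)}$.

Since $\Pi A(x_k,y_k)=0$, we can write
\begin{equation}\label{eq:dec}
A(\tau_k)-A(x_k,y_k)=\xi_k(Y_k)+\zeta_k(W_k)+\rho_k ,
\end{equation}
where $\xi_k$ is the conditional expectation of the left side given $Y_k$. The functions $\xi_k,\zeta_k$ are uniformly bounded, and
\begin{equation}\label{eq:size}
\|\xi_k\|+\|\zeta_k\|\le Ce_k,\qquad\|\xi_k+\zeta_k\|\ge\kappa e_k-\delta_k .
\end{equation}

\textit{Step 2: the error does not concentrate on rare events.} We claim that, for some $M<\infty$ and all large $k$,
\begin{equation}\label{eq:ui}
|\xi_k|\le M\,\E\big[|\zeta_k+\rho_k|^2\mid Y_k\big]^{1/2}\quad\text{almost surely.}
\end{equation}
If not, along a subsequence we can freeze values of $Y_k$ with the following effect. The vectors $x_k$ and $\xi_k\ne0$ become deterministic, and, with expectations over $W_k$ alone,
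\begin{equation}\label{eq:frozen}
\E h_{k,I}=0,\qquad\|A(\tau_k)-A(x_k,y_k)-\xi_k\|=o(|\xi_k|).
\end{equation}
The law of $y_k$ is unaffected. Let $x_k\to x$, $\xi_k\to\xi$, and $(\tau_k,y_k)\to(\tau,y)$ in law. Then $A(\tau)=A_J(y)+A_I(x)+\xi$, and $y$ has a positive density. By A2(ii), $\tau_J=y$. So $A_I(\tau_I)=A_I(x)+\xi$, and $\tau_I$ is constant by A1. Its mean is $x$, and therefore $\xi=0$.

By A1 and \eqref{eq:frozen}, $\|h_k\|=O(|\xi_k|)$. Since $\xi_k\to0$, Taylor's formula gives
\[
\E|A'(x_k,y_k)h_k-\xi_k|=o(|\xi_k|).
\]
Let $\xi_k/|\xi_k|\to\hat\xi$. In the limit, $\hat\xi\in\operatorname{ran}A'(x,y)$ almost surely and $\E[(A'(x,y)^+\hat\xi)_I]=0$. By Lemma~\ref{lem:linear}(a), $\hat\xi=A_I'(x)w$ for some $w$. Then $A'(x,y)^+\hat\xi=(w,0)$, so $w=0$. This contradicts $|\hat\xi|=1$ and proves \eqref{eq:ui}.

By \eqref{eq:size} and \eqref{eq:ui}, $|\xi_k|/e_k$ is at most a constant plus a variable that tends to zero in $L^2$. Hence $|\xi_k/e_k|^2$ is uniformly integrable. Exchanging the blocks gives the same for $|\zeta_k/e_k|^2$.

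\textit{Step 3: the linearized limit.} We return to random $Y_k$. Let $(x_k,\xi_k/e_k)\to(x,\xi)$ and $(y_k,\zeta_k/e_k)\to(y,\zeta)$ in law, with independent limits. Step 2 and \eqref{eq:size} give $\|\xi+\zeta\|\ge\kappa$. By \eqref{eq:dec} and Taylor's formula,
\begin{equation}\label{eq:taylor}
\E|A'(x_k,y_k)h_k-\xi_k-\zeta_k|\le\delta_k+Ce_k^2=o(e_k).
\end{equation}
Thus $\xi+\zeta\in\operatorname{ran}A'(x,y)$ almost surely. By Lemma~\ref{lem:linear}(b), $\xi+\zeta=A_I'(x)w+A_J'(y)w'$, where $w$ is a function of $(x,\xi)$ and $w'$ is a function of $(y,\zeta)$.

Since $\E[h_{k,I}\mid Y_k]=0$, every bounded continuous vector-valued $\chi$ satisfies $\E\langle\chi(x_k,\xi_k/e_k),h_{k,I}\rangle=0$. By \eqref{eq:taylor}, $h_k/e_k-A'(x_k,y_k)^+(\xi_k+\zeta_k)/e_k\to0$ in $L^1$. In the limit we get $\E\langle\chi(x,\xi),w\rangle=0$, so $w=0$. Likewise $w'=0$. Hence $\xi+\zeta=0$, which contradicts $\|\xi+\zeta\|\ge\kappa$. \qed

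\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

For bounded $F$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:change}
\|F\|_{L^2(P)}\le\|F\|_{L^2(Q)}+\Hel(P,Q)\sup|F| .
\end{equation}

\textbf{Part (a).} Fix $i$ and work under $Q^{(0)}$. For $G\subseteq[D]$, let $E_G$ integrate out the coordinates in $G$, and put $d(G)=\|\tau_i-E_G\tau_i\|^2$. The $E_G$ are commuting orthogonal projections, so $d$ is monotone and subadditive. By Lemmas~\ref{lem:transfer} and \ref{lem:rigid},
\begin{equation}\label{eq:split}
\min\{d(G),d(G^c)\}\le\epsilon:=C\delta^2\qquad\text{for all }G .
\end{equation}
If $d([D])\le\epsilon$, choose any $j$. Otherwise let $j$ be the first index with $d(\{1,\dots,j\})>\epsilon$. Then $d(\{1,\dots,j-1\})\le\epsilon$, and $d(\{j+1,\dots,D\})\le\epsilon$ by \eqref{eq:split}. In both cases $d(\{j\}^c)\le2\epsilon$. With $\varphi=E_{\{j\}^c}\tau_i$, inequality \eqref{eq:change} gives
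\[
\|S_i-\varphi(Z_j)\|\le\|S_i-\tau_i(Z)\|+\sqrt{2\epsilon}+\Hel(P^{(0)},Q^{(0)})\le C\delta .
\]

\textbf{Part (b).} We test stability on two families of codes. In both, the coordinates of $Z$ are independent in domain $0$, and $\|Z_i-S_i\|\to0$ for $i\le n$. Hence the minimum in the definition of $\Err$ is eventually attained at $j=i$.

\textit{The map $A$ is bi-Lipschitz.} Fix distinct interior points $s,s'$. Take disjoint cubes around them with the same $p^{(0)}$-mass $\epsilon\to0$. Let $h$ be a $p^{(0)}$-preserving involution that exchanges the cubes and fixes all other points. Coordinatewise monotone rearrangement provides one. Put $Z=h(S)$, $\tau=h$ and $Q^{(u)}=p^{(u)}$. Reconstruction is exact, and $dP^{(u)}/dp^{(0)}=e^{A^u\circ h}$. Hence
\[
\delta^2\le C\epsilon\big(|A(s)-A(s')|+o(1)\big)^2 .
\]
Since $n\ge2$, the conditional probability of the two cubes given $Z_i$ is uniformly $o(1)$. By the Cauchy--Schwarz inequality, $\|\E[S_i-Z_i\mid Z_i]\|\le o(1)\|S_i-Z_i\|$. Therefore
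\[
\Err(Z)^2=(1-o(1))\|S-Z\|^2=(2+o(1))\,\epsilon\,|s-s'|^2 .
\]
Stability gives $|s-s'|\le C|A(s)-A(s')|$, and this extends to $T$ by continuity. In particular $m\ge n$.

\textit{The case $m=n$ is impossible.} In this case $R=A(S)$ has a density $\rho$ on $\R^n$ in domain $0$. Take $\rho$ positive on $A(T)$ and zero elsewhere. Let $t\to0$, and draw an independent fair sign $\omega$. Set
\[
(R',\omega')=\begin{cases}(R-t\omega e_1,\ \omega)&\text{with probability }\min\{1,\rho(R-t\omega e_1)/\rho(R)\},\\(R,\ -\omega)&\text{otherwise.}\end{cases}
\]
In domain $0$, the first case contributes $\frac12\min\{\rho(y),\rho(y+t\omega'e_1)\}$ to the density at $(y,\omega')$. The second contributes $\frac12\rho(y)$ minus the same amount. So $R'$ has density $\rho$, and $\omega'$ is an independent fair sign. The second case has probability $o(1)$, by continuity of translation in $L^1$. Thus
\begin{equation}\label{eq:metro}
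\|R-R'-t\omega'e_1\|=o(t).
\end{equation}

Take the code $Z=(A^{-1}(R'),\omega')\in\R^{n+1}$. Applying a Lipschitz $T$-valued extension of $A^{-1}$ to $R'+t\omega'e_1$ reconstructs $S$ with error $o(t)$. The law $P^{(0)}$ is a product. So is $P^{(u)}$ for $u\ge2$, because $dP^{(u)}/dP^{(0)}=e^{R'_u}$. For $u=1$, \eqref{eq:metro} gives
\[
\frac{dP^{(1)}}{dP^{(0)}}=\E[e^{R_1}\mid Z]=e^{R_1'}(1+t\omega')+o(t)\quad\text{in }L^2 .
\]
The main term is bounded below, and it is the density of the product of $p^{(1)}$ and a biased sign. Hence we can achieve $\delta=o(t)$. On the other hand, $A$ is Lipschitz, so \eqref{eq:metro} gives
\[
\Err(Z)\ge\|S-\E[S\mid R']\|\ge c\|R-\E[R\mid R']\|=(c+o(1))t .
\]
The model is therefore not stable.

\textbf{Part (c).} It suffices to prove \eqref{eq:split}, and we may assume that $\delta$ is small. Fix a split $(Y,W)$ and let $F=\tau_i$. By the hypothesis and Lemma~\ref{lem:transfer}, $\|\Pi F\|+\|\Pi(F^2)\|\le C\delta$. Put $\alpha=\E[F\mid Y]$ and $\beta=\E[F\mid W]-\E F$. Then
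\[
|F^2-(\alpha+\beta)^2|\le3|\Pi F|,\qquad\Pi\big((\alpha+\beta)^2\big)=2(\alpha-\E\alpha)\beta .
\]
Hence $\Var\alpha\cdot\Var\beta\le C\delta^2$. By the $\Was_1$ bound in Lemma~\ref{lem:transfer}, $\Var\alpha+\Var\beta=\Var F-\|\Pi F\|^2\ge c$. One of the two variances is thus at most $C\delta^2$, which gives \eqref{eq:split}.

The last assertions of the theorem follow from (a), (b), Lemma~\ref{lem:generic}, and the fact that A1 defines a nonempty open set when $m=n+1$. \qed

\section{Proof of Theorem~\ref{thm:wass}}\label{app:wass}

We may assume $\mathsf L_a<\infty$. Put $\tau=g\circ\psi$ and $\tilde Z=Z+tN$, where $t>0$ and $N$ is an independent standard Gaussian vector. Let $\tilde P^{(u)}$ be the law of $\tilde Z$ in domain $u$. The measures $Q^{(u)}=\nu^{(u)}*\mathcal N(0,t^2I)$ are products. For Gaussians,
\[
\Hel\big(\mathcal N(z,t^2I),\mathcal N(z',t^2I)\big)^2=2\big(1-e^{-|z-z'|^2/(8t^2)}\big)\le\frac{|z-z'|^2}{4t^2}.
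\]
Integrate this over an optimal coupling. By joint convexity of $\Hel^2$,
\[
\Hel(\tilde P^{(u)},Q^{(u)})\le\frac{\Was_2(f_\#\mu^{(u)},\nu^{(u)})}{2t}.
\]
Also $\|\tau(\tilde Z)-S\|\le\Lambda K\sqrt D\,t+\Lambda\mathsf L_r^{1/2}+\sigma$. Set
\[
\delta_t=\Lambda K\sqrt D\,t+\mathsf L_a^{1/2}/t+\Lambda\mathsf L_r^{1/2}+\sigma+\eta .
\]

Replacing $\tilde p^{(u)}$ by $p^{(u)}$ changes the joint law of $(S,\tilde Z)$ by at most $\eta$ in Hellinger distance. By \eqref{eq:change}, we may apply stability to the model and transfer the conclusion back to the true laws. For each $i$ we obtain $j=j(i)$ and a Borel $\varphi:\R\to[0,1]$ with $\|S_i-\varphi(\tilde Z_j)\|\le C\delta_t$. Using \eqref{eq:change} again, $\|\tau_i-\varphi(z_j)\|_{L^2(Q^{(0)})}\le C\delta_t$.

The last inequality remains true for the best predictor $\varphi_i=E_{\{j\}^c}\tau_i$. This function is $\Lambda K$-Lipschitz, because $Q^{(0)}$ is a product. By \eqref{eq:change}, $\|S_i-\varphi_i(\tilde Z_j)\|\le C\delta_t$, and replacing $\tilde Z_j$ by $Z_j$ costs at most $\Lambda Kt$.

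If $\mathsf L_a>0$, choose $t^2=\mathsf L_a^{1/2}/(\Lambda K\sqrt D)$. If $\mathsf L_a=0$, let $t\to0$ along a sequence on which the indices are constant, and apply the Arzel\`a--Ascoli theorem to the $\varphi_i$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(a) Let $\epsilon$ be the right side of \eqref{eq:main}. We may take $C\ge1$ there, so that $\eta\le\epsilon$. Suppose $j(i)=j(i')=j$ with $i\ne i'$. By Chebyshev's inequality, with probability at least $1/2$ the point $(S_i,S_{i'})$ lies within $2\epsilon$ of the curve
\[
\{(\varphi_i(z),\varphi_{i'}(z)):|z-\E Z_j|\le2R\}.
\]
This curve has length at most $8\Lambda KR$, and $p^{(0)}$ is bounded. The probability is therefore at most $C(\epsilon\Lambda KR+\epsilon^2)+\eta$, which is less than $1/2$ when $c$ is small.

(b) The vector $\pi(s)$ is the softmax of $(0,A(s))$. Since $A$ is bounded, Theorem~\ref{thm:char}(b) shows that $\pi$ is bi-Lipschitz. Choose $\tau(z)$ measurably to minimize $|\pi(s)-q(z)|$ over $s\in T$. Then $|\pi(\tau(Z))-\pi(S)|\le2|q(Z)-\pi(S)|$, and Pinsker's inequality gives $\|\tau(Z)-S\|^2\le C\mathcal E$. Now apply stability with $Q^{(u)}=\bigotimes_jP_j^{(u)}$, and use $\Hel^2\le\mathrm{KL}$. \qed

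\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

A smooth coordinatewise change of variables alters all quantities by bounded factors, so we may assume that $p^{(0)}$ is uniform. As in Appendix~\ref{app:char}, the minimum in $\Err$ is attained at $j=i$ for large $N$.

(a) Let $h$ be a volume-preserving diffeomorphism of $T$ that equals the identity near the boundary but not everywhere. For example, rotate the first two coordinates about the center by an angle that depends on the distance to the center. Divide $T$ into $N^n$ equal cubes, and let $h_N$ act on each as a rescaled copy of $h$. Use the encoder $h_N^{-1}$, the decoder $h_N$ extended by the identity, and the priors $p^{(u)}$. The Lipschitz constants do not depend on $N$, and $\mathsf L_r=0$. For $U$ uniform on $T$,
\[
\Err(Z)^2=N^{-2}\sum_i\E\Var(h_i(U)\mid U_i).
\]
The sum is positive, since a coordinatewise map that fixes the boundary is the identity.

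The code has density $p^{(u)}\circ h_N$. The difference $\Delta=p^{(u)}\circ h_N-p^{(u)}$ has integral zero on each small cube, and $|\Delta|\le C/N$. Solve the Neumann problem on each cube and apply the Poincar\'e inequality. This gives a field $V$ with $\operatorname{div}V=\Delta$, no flux across the faces, and
\[
\int|V|^2\le CN^{-2}\int\Delta^2\le CN^{-4}.
\]
The Benamou--Brenier formula \cite{BB} bounds $\Was_2^2(\rho_0,\rho_1)$ by $\int_0^1\!\int|V|^2/\rho_t$ whenever $\partial_t\rho_t+\operatorname{div}V=0$. Take $\rho_t=p^{(u)}\circ h_N-t\Delta$, which is bounded below on $T$. We obtain $\mathsf L_a\le CN^{-4}$.

(b) Let $Z_i=\lfloor NS_i\rfloor/N$, let $\psi$ be the identity, and use the laws of $Z$ as priors. Then $\mathsf L_a=0$, $\mathsf L_r\le n/N^2$ and $\Err(Z)^2=n/(12N^2)$. \qed

\section{Proof of Proposition~\ref{prop:hst}}\label{app:hst}

Put $H=h\circ F$. Fix $s^*$ and the corresponding $u_0,\dots,u_{2n}$. Subtracting the identity for $u_0$ from those for the $u_l$ gives
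\[
A(s):=\sum_ia_i(s_i)=\sum_jb_j(H_j(s))
\]
for some functions $b_j$. Choose an open box $\prod_iO_i$ around $s^*$ so small that the following holds. Whenever $w_i$ is a weighted average of $a_i'$ over $O_i$ and $w_i'$ is a weighted average of $a_i''$ over $O_i$, the $2n$ vectors $w_i,w_i'$ are linearly independent. Then $A$ is injective on the box, and hence so is $H$. By invariance of domain, $H$ has a continuous inverse $\tau$ on an open box around $H(s^*)$.

Split the coordinates of the latter box into blocks $(y,w)$, and take any rectangle with vertices $(y,w),(y,w'),(y',w),(y',w')$. The alternating sum of $A(\tau)$ over its vertices is zero. Let $\alpha_i\le\alpha_i'$ be the values of $\tau_i$ on one diagonal, and $\beta_i\le\beta_i'$ its values on the other. Put $\ell_i=(\alpha_i'-\alpha_i+\beta_i'-\beta_i)/2$.

Write $a_i(\alpha_i)-a_i(\beta_i)=(\alpha_i-\beta_i)w_i$, where $w_i$ is the average of $a_i'$ between the two points. The corresponding average for $\alpha_i',\beta_i'$ is $w_i+\ell_iw_i'$, where $w_i'$ is a weighted average of $a_i''$. Therefore
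\[
0=\sum_i\Big[(\alpha_i+\alpha_i'-\beta_i-\beta_i')w_i+(\alpha_i'-\beta_i')\ell_iw_i'\Big].
\]
All coefficients vanish, and this forces $\alpha_i=\beta_i$ and $\alpha_i'=\beta_i'$.

It follows that $\tau_i(y,w)=\phi(y)+\phi'(w)$, and that every rectangle has $\phi(y)=\phi(y')$ or $\phi'(w)=\phi'(w')$. So one of the two summands is constant. As this holds for every split, $\tau_i$ depends on at most one coordinate. Since $\tau$ is continuous and injective, it is a permutation followed by strictly monotone coordinatewise maps.

The same is then true of $H$ near $s^*$. The permutation is locally constant in $s^*$, hence constant on $\R^n$. After relabeling, each $H_i$ is locally a strictly monotone function of $s_i$ alone, and therefore it is so globally. \qed

\end{document}
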